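\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\begin{document}

\title{Competitive Monitoring of Sums, Thresholds and Top-$k$ Sets\\
over Distributed Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ nodes observes an integer in $\{0,\dots,U\}$ that changes
arbitrarily over time. A coordinator with a broadcast channel has to answer
queries about sums of these values at all times. We compare the number of
messages with the number of interval filters that an optimal offline algorithm
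has to change. The input is fixed in advance, and neither local resources nor
the number of rounds per time step are restricted.

We give a randomized algorithm that never errs and needs no more tolerance than
the offline algorithm. It is $\cO(\log(2m)\cdot\log(nU))$-competitive for $m$
exact threshold queries or $m$ sums tracked with prescribed precision, and
$\cO(d^2\log^2(nU))$-competitive for every query that depends only on the sums
of $d$ disjoint groups of nodes. For the $k$ largest among $p$ such sums we
obtain $\cO(\log p\cdot\log(nU))$, independently of $k$. The bound for threshold
queries is optimal if $m=1$, and also if $\log^2 n\le m\le 2^{n^{1/3}}$ and $U$
is polynomial in $n$. Without randomization, or without the broadcast channel,
a single threshold query forces a ratio of $\Omega(n)$.
\end{abstract}

\section{Introduction}
We study a coordinator that has to know, in every time step, the answer to a
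query about $n$ values observed at $n$ different nodes. The usual way to save
communication is to give each node a \emph{filter}, an interval within which its
value may move unreported. The filters are chosen so that such moves cannot
affect the answer. Good filters depend on the future, which makes their choice
an online problem.

M\"acker, Malatyali and Meyer auf der Heide~\cite{mmm14} showed that, with
randomization and a broadcast channel, one can compete with the best offline
choice of filters when the query asks for the $k$ nodes with the largest values.
For this query the filters are essentially described by one number, a threshold
between the top $k$ and the rest, and the online algorithm can search for it by
bisection.

Many of the queries for which filters were introduced concern \emph{sums}. One
asks whether the total load of a cluster exceeds its capacity, what the traffic
on each of several overlapping sets of links is~\cite{ojw}, or which $k$
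documents are requested most often across all servers~\cite{bo}. Here the
coordinator has a limited amount of slack to divide among the nodes. It does not
see which nodes have slack to spare, and it does not know which will need it
next. An offline algorithm may divide the slack so precisely that none is left
over. We show that an online algorithm can nevertheless stay within one or two
logarithmic factors of it.

\subsection{Related Work}
Worst-case bounds for distributed monitoring go back to Cormode, Muthukrishnan
and Yi~\cite{cmy} and mostly concern monotone streams. For values that rise and
fall, Felber and Ostrovsky~\cite{fo} bound the cost of approximate tracking in
terms of the variability of the stream. Filters for overlapping sums were
proposed by Olston, Jiang and Widom~\cite{ojw}, and for the $k$ largest sums by
Babcock and Olston~\cite{bo}. Sharfman, Schuster and Keren~\cite{ssk} use local
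constraints to monitor general functions of a sum of vectors. These three papers
evaluate their communication experimentally.

Yi and Zhang~\cite{yz} give competitive algorithms for tracking a single
observer. Tang, Li and Tao~\cite{tlt} consider several observers in a tree and
compare with the best online solution. Lam, Liu and Ting~\cite{llt} track the
dominance order of the nodes. The algorithm of~\cite{mmm14} solves the case of
Babcock and Olston's problem in which every sum has one term. Its ratio is
$\cO((k+\log\Delta)\log n)$, where $\Delta\le U$. This was improved to
$\cO(k\log n+\log U)$ in~\cite{mmm16}, and the underlying selection protocol was
improved in~\cite{bfmm}.

The closest earlier work is by Davis, Edmonds and Impagliazzo~\cite{dei}, who
also count changes node by node. They obtain randomized ratios of $\cO(\log n)$
for dividing one resource and for tracking one sum, provided that the online
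algorithm has a constant factor more resource, or tolerance, than its adversary.
For the allocation problem they show that no ratio depending on $n$ alone is
possible without such an advantage. Their controller only hears from unsatisfied
users, whereas ours may broadcast. In return, we need no augmentation, which
allows exact queries, and we handle many overlapping sums at once.

Several of our ingredients are known. The multiplicative update comes from
Winnow~\cite{lit} and online set cover~\cite{aaabn}. We apply it to the knapsack
cover inequalities of Carr et al.~\cite{cflp}, as was done for generalized
caching~\cite{bbn} and by Gupta and Nagarajan~\cite{gn} for online covering
integer programs. The ratio in~\cite{gn} has the same form as ours, in a
centralized setting where variables only increase. Competitive recourse under
arrivals and departures is studied in~\cite{bbls,fkls}, where the algorithm sees
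the whole input and maintains an approximate solution. Our lower bound for $m$
queries combines the complementary set pairs used by Nisan~\cite{nis} with a
repeated halving of candidates, as in the bound of Feige and Korman for online
set cover~\cite{kor}.

\subsection{Our Contribution}
Our main result is one algorithm for all queries whose valid filters are
described by additive constraints (Theorem~\ref{th:main}). Together with a
selection protocol (Sect.~\ref{sec:topk}) and our lower bounds
(Sect.~\ref{sec:lower}), it gives the following competitive ratios.

\begin{center}
\begin{tabular}{lll}
Query & Upper bound & Lower bound\\ \hline
one threshold on a sum & $\cO(\log(nU))$ & $\Omega(\log(nU))$\\
$m$ thresholds on sums & $\cO(\log(2m)\log(nU))$ & $\Omega(\log m\log n)$\\
$m$ sums with given precisions & $\cO(\log(2m)\log(nU))$ & \\
any query on $d$ disjoint sums & $\cO(d^2\log^2(nU))$ & $\Omega(d)$\\
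top $k$ of $p$ disjoint sums & $\cO(\log p\log(nU))$ &
\end{tabular}
\end{center}

Each lower bound holds for some query of the given kind. The second assumes
$\log^2 n\le m\le 2^{n^{1/3}}$. They apply to all algorithms that never err,
whether or not these use filters. We also show that randomization and
broadcasting are both necessary for a ratio of $o(n)$. To our knowledge, no
polylogarithmic ratio without augmentation was known for any row of the table.

Our setting differs from~\cite{mmm14,mmm16} in three respects. First, their
analyses charge the offline algorithm once per time step in which it acts, while
we charge it for each filter that it changes. For sums, the coarser count admits
no ratio of $o(n)$ (Theorem~\ref{th:limits}). Our top-$k$ bound is therefore not
comparable with theirs when every sum has one term. Second, our nodes store
$\cO(U^2)$ numbers, and a time step with many messages may take many rounds.
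Third, the input may not react to the coin flips, which~\cite{mmm16} permits.

\section{Model and Techniques}
There are $n\ge2$ nodes. At time $t=1,2,\dots$, node $i$ observes an integer
$v_i^t\in[0,U]$, where $U\ge1$ is known. Intervals consist of integers unless
stated otherwise, and we drop $t$ when no confusion can arise. The input is
finite and fixed in advance. After each observation, the parties communicate in
synchronous rounds. A node can send to the coordinator, and the coordinator can
send to one node or broadcast to all. Every message has $\cO(\log(nU))$ bits and
costs one unit. Silence, memory and local computation are free.

\subsection{Filters \& Competitive Analysis}
A \emph{query} specifies a nonempty set of acceptable answers for every
$v\in[0,U]^n$. At the end of every time step, and for all outcomes of the coin
flips, the coordinator must know an acceptable answer.

\begin{definition}
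A \emph{box} $F=F_1\times\dots\times F_n$ is a product of nonempty subintervals
of $[0,U]$, called \emph{filters}. It is \emph{valid} if some answer is
acceptable for all its points. A \emph{schedule} starts with $F^0=[0,U]^n$ and
has a valid box $F^t\ni v^t$ for every $t\ge1$. Its cost is the number of pairs
$(i,t)$ with $F_i^t\ne F_i^{t-1}$. The least cost of a schedule is $\OPT$.
\end{definition}

An algorithm is \emph{$\rho$-competitive} if its expected number of messages is
at most $\rho\cdot\OPT+\beta$ on every input, where $\beta$ does not depend on
the input. Our upper bounds have $\beta=0$. Note that the offline algorithm pays
nothing for learning the values.

\begin{definition}
A \emph{budget} is a condition $\sum_i g_i(F_i)\le b$ on a box, where each $g_i$
is nondecreasing under inclusion, and $b$ and all values of the $g_i$ are
integers of absolute value $(nU)^{\cO(1)}$. A \emph{clause} is a disjunction of
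budgets. It \emph{involves} node $i$ if $g_i$ is nonconstant in one of them.

A query is \emph{$(m,q)$-additive} if there is a list of clauses such that a box
is valid exactly if it satisfies all of them, each clause has at most $q$
budgets, and each node is involved in at most $m$ clauses.
\end{definition}

For example, the query ``is $\sum_i v_i\ge\tau$?'' is $(1,2)$-additive. Its
clause says that $\sum_i\max F_i\le\tau-1$ or $\sum_i(-\min F_i)\le-\tau$.
A clause that involves no node is always true, since single points are valid.
We may thus assume that there are at most $nm$ clauses.

\subsection{A First Approach \& Its Difficulty}
With full information, one would give a weight to every possible filter, raise
the weights whenever a constraint is fractionally violated, and sample the
filters according to their weights. The weights would depend on the input alone,
so the rounding could be analyzed separately.

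In our model the coordinator cannot watch the weights. A filter becomes useless
as soon as the value leaves it, and reporting all such events is too expensive.
The coordinator only hears about filters that were sampled. Hence the weights
depend on the sample, and each decision to raise them is evidence that the
sample is unusually poor. Over a long input this bias could accumulate.

We control the bias by making the decision itself random. The coordinator raises
an \emph{alarm} with a probability that decays exponentially in the amount by
which the sample covers a constraint. The bias caused by an alarm is then no
worse than a small reduction of the sampling rates, which the nodes undo by
sampling a little more. As a result, the conditional law of the sample always
has a nondecreasing density with respect to independent sampling
(Lemma~\ref{le:rich}). This invariant makes the ratio independent of the length
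of the input.

\section{Filter-Based Algorithm for Additive Queries}\label{sec:main}
Fix an $(m,q)$-additive query, and write $\sum_i g_{j\ell i}(F_i)\le b_{j\ell}$
for budget $\ell$ of clause $j$. Let $H$ be the set of pairs $(i,I)$ of a node
and a nonempty interval $I\subseteq[0,U]$. Put $N=|H|\le n(U+1)^2$ and
$\delta=1/N$.

\subsection{The Algorithm}
Node $i$ keeps a weight $w(i,I)\ge0$ for every $I$, and a \emph{base interval}
$B_i$. In addition, some pairs are \emph{marked}. We denote the set of marked
pairs by $X\subseteq H$. The filter of node $i$ is
\[
F_i=B_i\cap\bigcap_{(i,I)\in X}I .
\]
The coordinator knows $B=\prod_i B_i$ and $X$, but not the weights. The total
weight with which node $i$ excludes a value $x$ is
\[
W_i(x)=\sum_{I\not\ni x}w(i,I).
\]

Clause $j$ is \emph{open} if $B$ violates it, that is, if all its
\emph{deficits} $D_{j\ell}=\sum_i g_{j\ell i}(B_i)-b_{j\ell}$ are positive. For
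an open clause, the fraction of a deficit that an interval $I\ni v_i$ would
remove is
\[
c_{j\ell}(i,I)=\min\left\{1,\;
\frac{g_{j\ell i}(B_i)-g_{j\ell i}(B_i\cap I)}{D_{j\ell}}\right\}.
\]
For $I\not\ni v_i$ we put $c_{j\ell}(i,I)=0$. With an empty maximum read as $0$,
define
\begin{align*}
c_j(h)&=\max_\ell c_{j\ell}(h), &
G_{j\ell}(X)&=\sum_i\ \max_{I:\,(i,I)\in X}c_{j\ell}(i,I),\\
G_j(X)&=\max_\ell G_{j\ell}(X), &
\alpha_j(X)&=\min\{1,\,e^{1-G_j(X)}\}.
\end{align*}
The number $\alpha_j(X)$ is the alarm probability. Since adding a pair $h$ to
$X$ raises $G_j$ by at most $c_j(h)$, we have
\begin{equation}\label{eq:smooth}
e^{-c_j(h)}\,\alpha_j(X)\le\alpha_j(X\cup\{h\})\le\alpha_j(X).
\end{equation}
For a clause that is not open we put $\alpha_j=0$. Algorithm~\ref{alg:main}
gives the complete procedure. We call one iteration of its while loop a
\emph{test}.

\begin{algorithm}[t]
\caption{Monitoring of an additive query}\label{alg:main}
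\begin{algorithmic}[1]
\State $w\gets0$; $X\gets\emptyset$; $B\gets[0,U]^n$; all open clauses are
\emph{pending}
\For{each time step $t$}
  \For{each node $i$ in parallel}
    \State \textbf{if} $v_i^t\notin F_i$ \textbf{then} report a
    \emph{violation} together with $v_i^t$
    \State for all $I\not\ni v_i^t$, set $w(i,I)\gets0$ and unmark $(i,I)$
    \label{ln:erase}
    \State \textbf{if} $v_i^t\notin B_i$ \textbf{then} \Call{Rebuild}{$i$}
    \label{ln:reb1}
  \EndFor
  \Statex \hspace{1.5em}\emph{Whenever node $i$ reports a violation or a
  rebuild, all clauses involving $i$ become pending.}
  \While{some clause is pending}\Comment{at the coordinator}
    \State let $j$ be the first pending clause in a fixed order
    \State with probability $\alpha_j(X)$ call \Call{Alarm}{$j$}; otherwise $j$
    ceases to be pending
  \EndWhile
\EndFor
\Statex
\Procedure{Alarm}{$j$}
  \State the coordinator broadcasts $j$ and the deficits $D_{j\ell}$
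  \For{each node $i$ in parallel}
    \For{each pair $h=(i,I)$}
      \State $w'\gets(w(h)+\delta)\,e^{c_j(h)}-\delta$;\quad
      $s(h)\gets w'-w(h)\,e^{-c_j(h)}$;\quad $w(h)\gets w'$
      \State with probability $1-e^{-s(h)}$ mark $h$, and report $h$ if it was
      unmarked
    \EndFor
    \State \textbf{if} $W_i(x)\ge2$ for some $x\in B_i$ \textbf{then}
    \Call{Rebuild}{$i$}\label{ln:reb2}
  \EndFor
\EndProcedure
\Statex
\Procedure{Rebuild}{$i$}
  \State $B_i\gets\{x\in[0,U]: W_i(x)<1\}$; report $B_i$
\EndProcedure
\end{algorithmic}
\end{algorithm}

After line~\ref{ln:erase}, every interval of node $i$ that is marked or has
positive weight contains $v_i$, and alarms preserve this. Hence $W_i(v_i)=0$,
and $W_i(x)$ does not decrease as $x$ moves away from $v_i$. A rebuild therefore
yields an interval around $v_i$. At every test,
\begin{equation}\label{eq:base}
v_i\in F_i\subseteq B_i\qquad\text{and}\qquad W_i(x)<2\quad\text{for all }x\in B_i.
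\end{equation}
A mark is only lost in a violation, and the reported value identifies the lost
marks. So the coordinator does know $B$ and $X$, and can compute $\alpha_j(X)$.

\begin{lemma}\label{le:correct}
Whenever the while loop ends, the box $F$ is valid.
\end{lemma}
\begin{proof}
We show that $F$ satisfies every clause that is not pending. This holds
initially. Suppose that $j$ ceases to be pending. If $j$ is not open, then $B$
satisfies it, and so does $F\subseteq B$. Otherwise $\alpha_j(X)<1$, so
$G_{j\ell}(X)>1$ for some $\ell$. As $F_i\subseteq B_i\cap I$ for every marked
$(i,I)$, we obtain
\[
\sum_i\bigl(g_{j\ell i}(B_i)-g_{j\ell i}(F_i)\bigr)\ge
D_{j\ell}\,G_{j\ell}(X)>D_{j\ell}.
\]
Thus $F$ satisfies budget $\ell$. Later, a filter can only grow through a
violation or a rebuild, and either makes the clauses of that node pending again.
\end{proof}

\subsection{Competitive Analysis}
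Every alarm makes progress, even if the filters were already valid. The next
lemma also shows that the while loop ends.

\begin{lemma}\label{le:alarms}
In every run, the number $A$ of alarms is at most $(1+\ln(2N+1))\cdot\OPT$.
\end{lemma}
\begin{proof}
Fix an optimal schedule. Consider an alarm for clause $j$, and let $F^*$ be the
offline box at that time. It satisfies some budget $\ell$ of $j$, and so does
$B\cap F^*$. The nonnegative numbers
$g_{j\ell i}(B_i)-g_{j\ell i}(B_i\cap F_i^*)$ therefore sum to at least
$D_{j\ell}$. This remains true if each is truncated at $D_{j\ell}$, so
\begin{equation}\label{eq:progress}
\sum_i c_j(i,F_i^*)\ge1 .
\end{equation}

If $c_j(i,I)>0$, then $I$ misses a point of $B_i$, and $w(i,I)<2$
by~\eqref{eq:base}. Hence $w(i,I)+\delta$ always lies between $\delta$ and
$e(2+\delta)$. Now take a maximal period in which the offline filter of node $i$
is a fixed interval $I$. The value stays in $I$, so $w(i,I)$ is not erased, and
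each alarm multiplies $w(i,I)+\delta$ by $e^{c_j(i,I)}$. The terms $c_j(i,I)$ of
this period thus add up to at most $\ln(e(2+\delta)/\delta)=1+\ln(2N+1)$. They
vanish if $I=[0,U]$, and there are at most $\OPT$ other periods over all nodes.
Summing~\eqref{eq:progress} over all alarms proves the claim.
\end{proof}

Let $S$ be the sum of $s(h)$ over all alarms and all $h\in H$.

\begin{lemma}\label{le:rebuilds}
There are at most $2S$ rebuilds.
\end{lemma}
\begin{proof}
An alarm raises $w(h)$ by at most $s(h)$. So the total weight ever added, and
hence the total weight ever erased, is at most $S$. At a rebuild in
line~\ref{ln:reb1}, the quantity $W_i(v_i^t)$ has fallen from at least $1$ to $0$
since the previous rebuild of node $i$. At a rebuild in line~\ref{ln:reb2}, some
$W_i(x)$ has risen from below $1$ to at least $2$ since the previous rebuild or
the start. Each kind therefore occurs at most $S$ times.
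\end{proof}

It remains to bound $\E[S]$. Fix the input. The \emph{history} of a run records
the marks removed in each time step and the outcome of each test. It does not
record which marks were created. The history determines the weights, the base
intervals, the violations and the pending clauses.

Let $\pi_w$ be the distribution of a subset of $H$ that contains each $h$
independently with probability $1-e^{-w(h)}$.

\begin{definition}
A distribution $\nu$ on subsets of $H$ is \emph{$w$-rich} if
$\nu(X)=\varphi(X)\,\pi_w(X)$ for a function $\varphi\ge0$ that is nondecreasing
under inclusion.
\end{definition}

\begin{lemma}\label{le:rich}
At the start of every test, the distribution of $X$ conditioned on the history
is $w$-rich for the current weights $w$.
\end{lemma}
\begin{proof}
Initially $w=0$ and $X=\emptyset$, so we can take $\varphi=1$. We check that
each kind of step preserves richness. Normalizing constants play no role.

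\emph{Erasure.} The set $K=\{(i,I):v_i^t\notin I\}$ is fixed by the input, and
the history reveals $Z=X\cap K$. Since $\pi_w$ is a product measure, the
remaining set $Y=X\setminus K$ has a density proportional to $\varphi(Y\cup Z)$
with respect to the product measure for the new weights. This density is
nondecreasing in $Y$.

\emph{A test without alarm.} The density is multiplied by $1-\alpha_j(X)$, which
is nonnegative and nondecreasing.

\emph{A test with an alarm.} We first condition on the alarm, which multiplies
the density by $\alpha_j(X)$. Put $\tilde w(h)=w(h)e^{-c_j(h)}$. Then $\pi_w(X)$
is proportional to $\pi_{\tilde w}(X)\prod_{h\in X}r(h)$, where
\[
r(h)=\frac{e^{w(h)}-1}{e^{\tilde w(h)}-1}\ \ge\ e^{c_j(h)} .
\]
The inequality holds because $(e^x-1)/x$ increases for $x>0$. If $w(h)=0$, we
simply define $r(h)=e^{c_j(h)}$. By~\eqref{eq:smooth}, the function
$\alpha_j(X)\prod_{h\in X}r(h)$ is nondecreasing. So $X$ is now
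$\tilde w$-rich, say with density $\psi$.

Next the nodes replace $X$ by $X\cup Y$ for an independent $Y\sim\pi_s$. If $X$
had distribution $\pi_{\tilde w}$, then $X\cup Y$ would have distribution
$\pi_{\tilde w+s}$. Moreover, given $X\cup Y=Z$, the set $X$ would be distributed
as the random set $Z'$ that keeps each $h\in Z$ independently with probability
$(1-e^{-\tilde w(h)})/(1-e^{-\tilde w(h)-s(h)})$, where $0/0$ is read as $0$.
The true density of $X\cup Y$ with respect to $\pi_{\tilde w+s}$ is therefore
$Z\mapsto\E[\psi(Z')]$. The probabilities of keeping an element do not depend on
$Z$, so this function is nondecreasing. Finally, $\tilde w+s$ is exactly the new
weight vector. Rebuilds change neither $w$ nor $X$.
\end{proof}

We use Harris' inequality~\cite{har}: under a product measure on the subsets of
a finite set, $\E[\varphi f]\le\E[\varphi]\,\E[f]$ whenever $\varphi$ is
nondecreasing and $f$ is nonincreasing. It implies that expensive alarms are
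unlikely.

\begin{lemma}\label{le:tail}
Condition on the history before a test of an open clause $j$, and let
$\mu=\sum_h w(h)c_j(h)$. An alarm occurs with probability at most
$e^{1-\mu/(7q)}$. If it occurs, it contributes at most $3\mu+2$ to $S$.
\end{lemma}
\begin{proof}
Choose a budget $\ell$ with $\sum_h w(h)c_{j\ell}(h)\ge\mu/q$. By
Lemma~\ref{le:rich} and Harris' inequality, the probability of an alarm is at
most
\[
\E_{\pi_w}[\alpha_j(X)]\le e\cdot\E_{\pi_w}\bigl[e^{-G_{j\ell}(X)}\bigr]
=e\prod_i\E_{\pi_w}\bigl[e^{-Y_i}\bigr],
\]
where $Y_i\in[0,1]$ is the term of node $i$ in $G_{j\ell}(X)$.

For real $y\in(0,1]$, let $z(y)$ be the total weight of the intervals $I$ with
$c_{j\ell}(i,I)\ge y$. Each of them misses one of the two endpoints of $B_i$, so
$z(y)<4$ by~\eqref{eq:base}. With $\mu_i=\sum_I w(i,I)c_{j\ell}(i,I)$, concavity
gives
\[
\E_{\pi_w}[Y_i]=\int_0^1\bigl(1-e^{-z(y)}\bigr)\,dy
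\ge\frac{1-e^{-4}}{4}\int_0^1 z(y)\,dy=\frac{1-e^{-4}}{4}\,\mu_i .
\]
We have $e^{-y}\le1-(1-e^{-1})y$ for $0\le y\le1$, and
$(1-e^{-1})(1-e^{-4})/4>1/7$. Hence $\E_{\pi_w}[e^{-Y_i}]\le e^{-\mu_i/7}$, and
the first claim follows from $\sum_i\mu_i\ge\mu/q$.

For the second claim, write $c=c_j(h)\le1$. Then
$s(h)=w(h)(e^c-e^{-c})+\delta(e^c-1)\le3w(h)c+2\delta$, and $\delta N=1$.
\end{proof}

\begin{theorem}\label{th:main}
For every $(m,q)$-additive query and every input fixed in advance,
Algorithm~\ref{alg:main} always maintains a valid box around the current values,
and its expected number of messages is
\[
\cO\bigl(q\cdot\log(2qm)\cdot\log(nU)\bigr)\cdot\OPT .
\]
\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{le:correct} and~\ref{le:alarms}. Let $M$ be
the number of marks created and $R$ the number of tests. For a fixed input, $M$,
$R$ and $S$ are bounded by Lemma~\ref{le:alarms}. Since $1-e^{-s}\le s$, we have
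$\E[M]\le\E[S]$.

We first count the tests. A clause that is open initially involves a node whose
offline filter changes at time $1$, so there are at most $m\cdot\OPT$ such
clauses. Every violation removes a mark or comes with a rebuild. By
Lemma~\ref{le:rebuilds}, there are thus at most $M+2S$ later events that make
the clauses of some node pending. Each test raises an alarm or removes a pending
clause, so
\begin{equation}\label{eq:tests}
\E[R]\le\E[A]+m\cdot\OPT+3m\,\E[S].
\end{equation}

Put $\lambda=14q\ln(252qm)$. For $\mu>\lambda$, the inequality
$\mu e^{-\mu/(14q)}\le14q/e$ yields
\[
3\mu\, e^{1-\mu/(7q)}\le42q\,e^{-\mu/(14q)}\le\frac1{6m}.
\]
By Lemma~\ref{le:tail}, each alarm contributes at most $3\lambda+2$ to $S$, plus
a further $3\mu$ if $\mu>\lambda$. The conditional expectation of this further
term is at most $1/(6m)$ at every test. Together with~\eqref{eq:tests}, this
gives
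\[
\E[S]\le(3\lambda+2)\,\E[A]+\frac{\E[R]}{6m}
\le(3\lambda+3)\,\E[A]+\frac{\OPT}{6}+\frac{\E[S]}{2}.
\]
Hence $\E[S]\le(6\lambda+6)\E[A]+\OPT/3$.

The nodes send $\cO(M+S)$ messages for marks, rebuilds and violations. An alarm
names one of at most $nm$ clauses and at most $q$ deficits, which takes
$\cO(q+\log m)=\cO(\lambda)$ broadcasts. The expected total is
$\cO(\lambda\,\E[A]+\OPT)$, and Lemma~\ref{le:alarms} completes the proof.
\end{proof}

\subsection{Monitoring of Sums}
A \emph{separable sum} is a function $f(v)=\sum_i\gamma_i(v_i)$, where the
$\gamma_i$ take integer values of absolute value $(nU)^{\cO(1)}$. The $\gamma_i$
need not be linear or monotone.

\begin{corollary}\label{co:sums}
Consider a collection of separable sums such that at most $m$ of them depend on
any one node. For each sum $f_j$, the coordinator has either to decide whether
$f_j(v)\ge\tau_j$, or to report an interval of length at most $\varepsilon_j$
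that contains $f_j(v)$. There is an $\cO(\log(2m)\cdot\log(nU))$-competitive
algorithm, where $\OPT$ refers to the same $\tau_j$ and $\varepsilon_j$.
\end{corollary}
\begin{proof}
We may assume that $\tau_j$ and $\varepsilon_j$ are polynomially bounded
integers. The extreme values of $f_j$ on a box are
$\sum_i\min_{F_i}\gamma_{ji}$ and $\sum_i\max_{F_i}\gamma_{ji}$. A threshold is
decided exactly if $\sum_i\max_{F_i}\gamma_{ji}\le\tau_j-1$ or
$\sum_i(-\min_{F_i}\gamma_{ji})\le-\tau_j$. A precision is met exactly if
$\sum_i(\max_{F_i}\gamma_{ji}-\min_{F_i}\gamma_{ji})\le\varepsilon_j$. The query
is therefore $(m,2)$-additive.
\end{proof}

If there are few sums, the query may be completely arbitrary.

\begin{corollary}\label{co:any}
Let the nodes be partitioned into groups $P_1,\dots,P_d$. Every query whose
acceptable answers depend only on the $d$ sums $\sum_{i\in P_a}v_i$ has an
$\cO(d^2\log^2(nU))$-competitive algorithm.
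\end{corollary}
\begin{proof}
A sum of integer intervals is an integer interval. As the groups are disjoint,
the sum vectors attained on $F$ form the box
\[
\Sigma(F)=\prod_{a=1}^d\Bigl[\sum_{i\in P_a}\min F_i,\ \sum_{i\in P_a}\max F_i\Bigr].
\]
Call a box $J$ of sum vectors \emph{bad} if no answer is acceptable on all of
it. Then $F$ is valid exactly if $J\not\subseteq\Sigma(F)$ for every bad $J$.
The latter says that, for some $a$, we have $\sum_{i\in P_a}\min F_i>\min J_a$
or $\sum_{i\in P_a}\max F_i<\max J_a$. This is a clause with $2d$ budgets. Apply
Theorem~\ref{th:main} with $q=2d$ and $m=(nU+1)^{2d}$.
\end{proof}

This covers functions of a sum of $d$-dimensional integer vectors, as
in~\cite{ssk}, against offline algorithms that use an interval for each
coordinate at each site. A site simply plays the role of $d$ nodes.

\section{Distributed Protocol for the Top $k$ Sums}\label{sec:topk}
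Let the nodes be partitioned into nonempty groups $P_1,\dots,P_p$, and let
$1\le k<p$. The coordinator has to know the $k$ groups with the largest sums.
This is the exact version of the problem of Babcock and Olston~\cite{bo}: a
group is an object, and a node is the counter for that object at one site. Each
counter has its own filter.

We break ties by using the scores $f_a(v)=p\sum_{i\in P_a}v_i+a$, which are
distinct modulo $p$. Let $\lo_a(F)$ and $\hi_a(F)$ be the least and the largest
score of group $a$ on $F$. Since the groups are disjoint, a box $F\ni v$ is
valid exactly if
\begin{equation}\label{eq:topk}
\lo_a(F)>\hi_b(F)\quad\text{for all $a$ in the top $k$ of $v$ and all $b$
outside it.}
\end{equation}
Each of these conditions is a budget. However, the coordinator must first find
out which of them apply, and it cannot afford to compute the top $k$ from
scratch.

For a box $Z\ni v$ and a set $Q$ of nodes, let $Z^Q$ arise from $Z$ by replacing
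$Z_i$ with $\{v_i\}$ for all $i\in Q$. We use the existence protocol
of~\cite[Lemma~3.1]{mmm16}. It runs for $\cO(\log n)$ rounds among a set of nodes
unknown to the coordinator. It is silent if this set is empty. Otherwise some
member sends a message, and the expected number of messages is $\cO(1)$.

\begin{lemma}\label{le:lookup}
Fix a time step. Suppose that the coordinator knows a box $Z\ni v$ and that each
node $i$ knows $Z_i$. There is a protocol that always finds the top $k$ groups
and sends $\cO(r)$ messages in expectation, where $r$ is the least size of a set
$Q$ for which $Z^Q$ is valid.
\end{lemma}
\begin{proof}
The protocol maintains a box $Z'$, initially $Z$. When it \emph{reads} node $i$,
it sets $Z'_i=\{v_i\}$. The upper and lower \emph{slack} of node $i$ are
$\max Z'_i-v_i$ and $v_i-\min Z'_i$.

A \emph{probe} of group $a$ reads a node of $P_a$ whose upper slack is at least
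half the largest one in $P_a$, unless all are zero. It then does the same for
the lower slacks. To find such a node, the coordinator broadcasts $a$. For
$x=\lfloor\log U\rfloor,\dots,0$, the nodes of $P_a$ with slack in
$[2^x,2^{x+1})$ then run the existence protocol in consecutive time slots. After
the first reply, the coordinator stops the search by broadcasting the chosen
node. A probe thus costs $\cO(1)$ messages in expectation.

Associate with group $a$ the real interval
$J_a(Z')=[\lo_a(Z')-\frac13,\ \hi_a(Z')+\frac13]$. The $2p$ endpoints are
distinct. Choose a real $\theta$, not an endpoint, with exactly $2k$ endpoints
above it. If $y$ intervals lie above $\theta$, then exactly $2(k-y)$ contain
$\theta$. If $y=k$, the protocol outputs the groups above $\theta$. Otherwise it
probes a uniformly random group among those whose interval contains $\theta$ and
whose score is not yet known exactly, and repeats with a new $\theta$.

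For the analysis, fix $Q$ with $|Q|=r$ and $Z^Q$ valid, and put
$r_a=|Q\cap P_a|$. Call group $a$ \emph{settled} if $J_a(Z')\subseteq J_a(Z^Q)$.
A settled group stays settled, and a group with known score is settled.

\emph{Group $a$ is settled after $3r_a$ probes.} Let $\sigma$ be the largest
upper slack that then remains in $Q\cap P_a$, or $0$ if this set is empty. If
$\sigma>0$, each of the probes has read a new node with upper slack at least
$\sigma/2$, and at least $2r_a$ of these nodes lie outside $Q$. In either case,
the upper slack removed outside $Q$ is at least $r_a\sigma$, and hence at least
the upper slack remaining in $Q\cap P_a$. So $\hi_a(Z')\le\hi_a(Z^Q)$. The
argument for $\lo_a$ is symmetric.

\emph{At least half of the intervals containing $\theta$ are unsettled.}
By~\eqref{eq:topk}, there is a real $\theta^*$ such that $J_a(Z^Q)$ lies strictly
above $\theta^*$ for the top $k$ groups, and strictly below it for the others.
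Suppose $\theta\le\theta^*$. No top group has its current interval below
$\theta$, so at least $k-y$ of them contain $\theta$, and these are unsettled.
Suppose $\theta>\theta^*$. All $y$ intervals above $\theta$ belong to top
groups, so at most $k-y$ top groups contain $\theta$. Hence at least $k-y$ other
groups contain $\theta$, and these are unsettled.

Thus the protocol can always continue, and each probe hits an unsettled group
with conditional probability at least $1/2$. There are at most $3r$ such hits,
so the expected number of probes is at most $6r$.
\end{proof}

\begin{theorem}\label{th:topk}
For all $1\le k<p$, the $k$ largest sums among $p$ disjoint groups can be
monitored exactly by a randomized
$\cO(\log p\cdot\log(nU))$-competitive algorithm.
\end{theorem}
\begin{proof}
We run Algorithm~\ref{alg:main} with one clause $\lo_a(F)>\hi_b(F)$ for each
pair $a\ne b$. Only the clauses that occur in~\eqref{eq:topk} for the current
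values, which we call \emph{active}, may become pending. At time $1$, and in
every step with a violation, the coordinator first applies
Lemma~\ref{le:lookup}. It takes for $Z$ the previous box $F^{t-1}$, with each
violated filter replaced by the reported value. It then makes all active clauses
pending. In any other step the values remain in the valid box $F^{t-1}$, so the
active clauses do not change.

The analysis of Sect.~\ref{sec:main} applies with $q=1$ and $m=p^2$.
Lemma~\ref{le:correct} shows that $F$ satisfies the active clauses. The offline
box satisfies them too, which is what Lemma~\ref{le:alarms} needs. The selection
protocol passes on nothing but the top $k$ set. This set depends on the input
alone, so Lemmas~\ref{le:rich} and~\ref{le:tail} are unaffected. Finally, the
start and each violation or rebuild make at most $m$ clauses pending, and
$\OPT\ge1$ because $[0,U]^n$ is not valid. So~\eqref{eq:tests} holds, and
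Algorithm~\ref{alg:main} sends $\cO(\log p\log(nU))\cdot\OPT$ messages in
expectation.

It remains to pay for the selection at time $t$. Let $Q$ be the set of nodes
with $F_i^t\ne F_i^{t-1}$. Then $Z^Q\subseteq F^t$, so $Z^Q$ is valid. Every node
of $Q$ sends a message of Algorithm~\ref{alg:main} in this step. By
Lemma~\ref{le:lookup}, the selections increase the expected cost by a constant
factor only.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
The bounds in this section hold for every online algorithm that never errs. It
may use messages of any length, shared randomness and any fixed number of rounds
per step. By splitting rounds, we may assume that each round has one designated
sender, who sends at most one message.

Fixing the coins gives a correct deterministic algorithm. To prove a ratio of
$\Omega(x)$, it therefore suffices to describe a random \emph{phase} of input
that adds $\cO(1)$ to the offline cost, and on which every deterministic
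algorithm sends $\Omega(x)$ messages in expectation, whatever happened before.
Repeating the phase makes the additive constant negligible.

\subsection{One Threshold}
\begin{theorem}\label{th:one}
For the query ``is $\sum_i v_i\ge U$?'', the competitive ratio is
\begin{enumerate}
\item $\Omega(\log(nU))$ for every algorithm,
\item $\Omega(n)$ for every deterministic algorithm, and
\item $\Omega(n)$ for every algorithm without broadcasts.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Suppose that two disjoint sets of nodes each have a possible move, and that
making both moves changes the answer. Consider the three cases in which at most
one set moves. If all three were silent, then the case of both moves would be
silent as well, since its first sender would have the same view as in one of the
three. The coordinator would then err. So a uniformly random one of the three
cases costs at least $1/3$ in expectation.

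For $\Omega(\log n)$, start a phase with all values equal to $U$. Repeatedly
split the nodes holding $U$ into two halves, whose move is to drop to $0$. This
can be done $\lfloor\log n\rfloor$ times. The offline algorithm gives the filter
$\{U\}$ to a survivor and $[0,U]$ to all others, which takes at most two changes
per phase.

For $\Omega(\log U)$, start with $v_1=v_2=U$ and all other values $0$. Let
$x=v_1+v_2-U$. While $x\ge1$, the move of either node is to decrease by
$\lfloor x/2\rfloor+1$. One move keeps $x\ge0$ and at most halves $x+2$, whereas
both moves make $x$ negative. So the phase has $\Omega(\log U)$ steps. The
offline algorithm gives these two nodes the filters from their final values
up to $U$.

2. Start a phase with all values equal to $U$, and perform $n-1$ further steps
as follows. If repeating the current values causes a message, repeat them.
Otherwise, consider the step in which all values drop to $0$. It must cause a
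message, and the first sender is a node $i$ whose value has changed. Let only
node $i$ drop to $0$. It sends the same message. Some node holds $U$ throughout
the phase, so the offline cost is at most $2$.

3. One node, the \emph{holder}, has value $U$. In every step we choose another
node $j$ uniformly, give it the value $U$, and give $0$ to the remaining nodes.
With probability $1/n$ there is a \emph{switch} in the same step: the holder
drops to $0$, and $j$ becomes the holder. By constraining only the holder, the
offline algorithm pays $2/n$ per step in expectation.

Fix the past. Call $j$ \emph{quiet} if, on observing $U$ in this step, it sends
nothing unless it first receives a message. If at most half of the $n-1$
candidates are quiet, the step costs at least $1/2$ in expectation. Otherwise,
consider the run in which all nodes observe $0$. For quiet $j$, it agrees with
the run of a switch to $j$ until its first message from or to $j$. Such a
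message exists, because the two answers differ. Every message involves just one
node. So a switch to the $z$-th quiet node involved in the all-zero run costs at
least $z-1$ messages. The expected cost of the step is at least
$\frac1{n(n-1)}\sum_{1\le z\le(n-1)/2}(z-1)$, which is $\Omega(1)$ for large $n$.
\end{proof}

\subsection{Many Thresholds}
We need to limit what the coordinator can learn from silence. Consider a
deterministic algorithm during some period, starting from a fixed state. The run
may be cut off once a prescribed number of messages has been sent. Each node has
a finite set of \emph{possible} inputs for the period, and receives each of them
with probability at least $\eta$. The nodes are partitioned into \emph{blocks}
with mutually independent inputs. A block becomes \emph{exposed} in the first
round in which the action of one of its nodes, given the messages that this node
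has received, is not the same for all its possible inputs.

\begin{lemma}\label{le:exposed}
Giving the nodes of unexposed blocks any other possible inputs does not change
the transcript. The expected number of exposed blocks is at most $1/\eta$ times
the expected number of messages.
\end{lemma}
\begin{proof}
The first claim follows by induction on the rounds. For the second, condition on
the transcript before some round. It determines whether the block of the
designated sender becomes exposed in this round. Suppose that it does. The
inputs that yield this transcript form a product set over the nodes, and this
set does not restrict the block. By independence, the block still has its
original distribution. Of two different actions at most one is silence, so a
message is sent with probability at least $\eta$. Now sum over the rounds.
\end{proof}

\begin{theorem}\label{th:many}
Let $n$ be sufficiently large, $U\ge1$ and $\log^2 n\le m\le2^{n^{1/3}}$. There
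are $m$ sets of nodes such that monitoring, for each of them, whether its sum is
at least $1$ has competitive ratio $\Omega(\log m\cdot\log n)$.
\end{theorem}
\begin{proof}
Put $r=\lfloor\frac14\log m\rfloor$, $L=\lfloor\frac12\log n\rfloor$ and
$C=\lfloor rL/8\rfloor$. Form $K=\lfloor n/2\rfloor$ pairs of nodes. Each of the
$m$ sets contains one node of every pair, chosen uniformly and independently. A
\emph{cover} is a collection of nodes that meets all $m$ sets. Every pair is a
cover. The probability that some $r$ nodes from distinct pairs form a cover is
at most $n^r\exp(-m2^{-r})$. This is less than $1$, because
$m2^{-r}\ge m^{3/4}\ge2^r\log n>r\ln n$. We fix sets for which every cover that
contains no pair has more than $r$ nodes.

A phase has $L$ steps. A node with \emph{lifetime} $x\in\{0,\dots,L\}$ observes
$1$ in the first $x$ steps and $0$ afterwards. In the \emph{plain} distribution,
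each pair independently chooses one of its nodes uniformly as its candidate. The
other node has lifetime $0$, and the candidate survives each step independently
with probability $1/2$. In the \emph{planted} distribution, we then choose a
uniformly random pair and give both its nodes lifetime $L$. A planted phase
costs the offline algorithm at most four changes, since it only needs the filter
$\{1\}$ at these two nodes. We cut off the run of a deterministic algorithm
after $C$ messages in the phase, and show that it is likely to reach this limit.

Consider the plain distribution first. With probability at least
$1-m\exp(-K2^{-L-1})=1-o(1)$, all $m$ sums are positive throughout the phase.
For each step, condition on the candidates and on all earlier values. Apply
Lemma~\ref{le:exposed} to this step, with single nodes as blocks and $\eta=1/2$.
Living candidates have two possible inputs, and all other nodes have one. Summed
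over all steps, the expected number of exposures is at most $2C$.

Suppose that a step is completed and all sums are positive. Then the exposed
nodes with value $1$ form a cover. Otherwise we could make one of the sums zero
without changing the transcript. This cover contains no pair, so the step has
more than $r$ exposures. By Markov's inequality, a plain phase causes fewer than
$C$ messages with probability at most $2C/(rL)+o(1)\le1/4+o(1)$.

Now apply Lemma~\ref{le:exposed} to the whole plain phase, with the pairs as
blocks and all lifetimes as possible inputs. Here $\eta=2^{-L-1}$, so at most
$2^{L+1}C$ pairs are exposed in expectation. The pair chosen for planting is
among them with probability at most $2^{L+1}C/K=\cO(n^{-1/6}\log n)$. If it is
not, planting does not change the transcript up to the cut-off. Hence a planted
phase causes at least $C$ messages with probability at least $3/4-o(1)$.
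\end{proof}

The same lemma shows that Corollary~\ref{co:any} must depend polynomially on
$d$, and that the offline algorithm cannot be allowed to change all filters at
unit cost.

\begin{theorem}\label{th:limits}
Let $U=1$.
\begin{enumerate}
\item For $d$ groups of two nodes, the query whether some group has sum $2$ has
competitive ratio $\Omega(d)$.
\item If the offline algorithm paid at most one unit per time step, the query
``is $\sum_i v_i\ge n/2$?'' would have competitive ratio $\Omega(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Give each group independently a uniformly random input from
$\{(0,0),(0,1),(1,0)\}$, and cut off after $C=\lfloor d/12\rfloor$ messages.
With the groups as blocks and $\eta=1/3$, at most $d/4$ groups are exposed in
expectation. A completed run exposes all $d$ groups, as an unexposed one could
be changed to $(1,1)$. So the run reaches $C$ messages with probability at least
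$3/4$. A phase is one such step in which a uniformly random group is overwritten
with $(1,1)$. This alters the truncated transcript with probability at most
$1/4$. The phase thus costs at least $C/2$ online in expectation, and at most
$4$ offline.

2. Give all nodes fresh uniform bits in every step. At least $n/2$ nodes are
exposed, since otherwise the remaining ones could produce either answer. So
every step costs at least $n/4$ messages in expectation.
\end{proof}

Combining Corollary~\ref{co:sums} with Theorems~\ref{th:one} and~\ref{th:many}
determines the ratio for threshold queries.

\begin{theorem}
The optimal randomized competitive ratio for $m$ threshold queries on sums, in
the worst case over the queries, is $\Theta(\log(nU))$ for $m=1$. It is
$\Theta(\log m\cdot\log n)$ for $\log^2 n\le m\le2^{n^{1/3}}$ and
$U\le n^{\cO(1)}$.
\end{theorem}

\section{Summary}
With a broadcast channel and random choices, filters for sums can be managed
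online at a cost within one or two logarithmic factors of the number of offline
filter changes. No error and no extra tolerance are needed. This holds for
polynomially many overlapping thresholds and precision constraints, for the top
$k$ sums, and for every query on a constant number of disjoint sums. For
thresholds, the bound is tight in the ranges stated above.

We do not know whether the factor $\log p$ in Theorem~\ref{th:topk} is
necessary, whether $m$ thresholds require a ratio of $\Omega(\log m\log U)$ for
very large $U$, or where between $d$ and $d^2$ the right dependence in
Corollary~\ref{co:any} lies. It is also open whether our ratios can be reached
with polylogarithmic memory per node and polylogarithmically many rounds per
time step.

\end{document}
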